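# How much of the negative complexity curve is a large deviation rate? Exact thresholds for random cubic graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rivoire identified the end point of the one-step replica symmetry breaking complexity curve with the exponential rate of the probability that a sample is unfrustrated. We determine exactly how far this identity extends along the curve for three models on random cubic graphs. The probability of containing an independent set of density $\rho$ has rate equal to the complexity for $19/42\le\rho<1/2$, and is exponentially smaller than predicted on the rest of the negative branch. The corresponding threshold is $(15+\sqrt3)/12$ edges per vertex for the maximum cut, and energy $-1-\sqrt3/6$ per spin for the $\pm J$ spin glass. In each case it is the point where the cavity solution has its instability of the second kind. In higher degree we prove the identity for the hard-core model on an explicit interval, which we do not claim to be optimal.

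## 1. Introduction

The one-step replica symmetry breaking (1-RSB) cavity method [3] assigns to an optimization problem on a random graph a *complexity* $\Sigma$, meant to be the growth rate of the number of states of a given energy. Beyond the predicted optimum, $\Sigma$ is negative. Rivoire [1] proposed that these negative values measure the probability of rare samples. For the hard-core model and the spin glass on random regular graphs, he checked this at the end point of the curve, where the samples are unfrustrated. Because the 1-RSB solutions of these models are unstable, he expected the agreement to be lost away from that point. A heuristic theory of such large deviations is developed in [2].

We show that on cubic graphs the agreement is exact on a large part of the curve, and we find where it stops. Let $\alpha(G)$ be the independence number of a uniformly random cubic graph on $N$ vertices. The complexity of the hard-core model is
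$$
\Sigma(\rho)=(1-2\rho)\ln\frac{1-p}{p^{3/2}}+\Big(\frac32-\rho\Big)\ln(1+p)-\frac12\ln(2+p),\qquad p=\rho-\sqrt{\rho^2+4\rho-2}. \tag{1}
$$
It is negative for $\rho$ between $0.45086$ (approximately) and $1/2$. On this branch we prove that
$$
\frac1N\ln\mathbb P\big(\alpha(G)\ge\rho N\big)\longrightarrow\Sigma(\rho)\quad\text{if and only if}\quad\rho\ge\frac{19}{42}=0.45238\ldots
$$
We obtain equally sharp statements for the maximum cut and the spin glass. The thresholds are those of the instability of the second kind [4, 5], also called bug proliferation. The instability of the first kind, reported in [1] near the end of the curve, does not affect the rate.

The closest rigorous work concerns typical graphs, that is, the single point $\Sigma=0$. Ding, Sly and Sun [6] proved that this point gives the independence ratio in large degree. Csóka and Harangi [7] extended this to every degree at least 20, with computer assistance, and Harangi [8] showed that it fails in degrees 3 to 19. Large deviations of the ground state of fully connected spin glasses are treated in [16]. We know of no earlier determination of the rate at an interior point of the curve in degree three.

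Several of our tools are borrowed. The upper bound is the interpolation method [10, 11, 12], with the random walk of Salez [13]. Turning an instability into a strict inequality is an idea of Bartha, Sun and Zhang [9], carried out for the hard-core model in [7]. For the lower bound we plant a frozen configuration in the sense of [6] and estimate a relative entropy, as is done in [7] at $\Sigma=0$. Our estimate follows the cavity scheme of [14, 15]. The new points are a lower bound valid at negative complexity, and the exact solution in degree three of the infinite-dimensional variational problem that it produces. No numerical verification is needed.

Section 2 defines the models and Sec. 3 their cavity solution. Section 4 reduces the large deviation problem, in any degree, to a variational problem. Section 5 solves it on cubic graphs and derives the thresholds. The hard-core model in higher degree is treated in the appendix.

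## 2. Random regular graphs and models

Let $G$ be uniform among simple $r$-regular graphs on $N$ labelled vertices, where $r=k+1\ge3$ is fixed and $rN$ is even. Equivalently, pair $rN$ half-edges uniformly and condition on the result being simple, an event whose probability stays bounded away from zero [17]. We also use partial pairings, whose unused half-edges are called *free*.

Each model has an alphabet $A$ and a field $g$. A spin $x_v$ equals either the smallest or the largest element of $A$. For $s,s'\in A$ put $e(s,s')=\mathbf 1\{s=s'\ne0\}$, and let
$$
H(x)=\sum_{uv}e(x_u,x_v)-g\sum_vx_v,\qquad E=\min_xH(x). \tag{2}
$$

- **Hard-core model:** $A=\{0,1\}$ and $g=1$. Then $E=-\alpha(G)$, since emptying one end of a violated edge never increases $H$.
- **Cut model:** $A=\{-1,0,1\}$ and $g=0$. The maximum cut has $rN/2-E$ edges.
- **Spin glass:** the cut model with edge terms $e(x_u,J_{uv}x_v)$, where the $J_{uv}$ are independent uniform signs. The minimum of $\sum J_{uv}x_ux_v$ is $2E-rN/2$.

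In all cases, adding an edge increases $E$ by 0 or 1.

## 3. The cavity method

Elements of $A$ serve as *warnings*. A vertex receiving $s_1,\dots,s_j$ has cost
$$
c(s_1,\dots,s_j)=\min_x\Big[-gx+\sum_ie(x,s_i)\Big].
$$
The larger spin is cheaper than the smaller one by the *field* $g-\sum_is_i$. Let $f(s_1,\dots,s_k)$ be the element of $A$ nearest to this field. One more warning raises the cost exactly when it penalizes every minimizing spin, so
$$
c(s_1,\dots,s_k,s)=c(s_1,\dots,s_k)+e\big(f(s_1,\dots,s_k),s\big). \tag{3}
$$

A *survey* $\zeta$ is a probability vector on $A$. The point mass at $s$ is written $[s]$ and called *hard*. We extend $e$ bilinearly, so that $e(\zeta,\zeta')=\sum_{s\neq0}\zeta(s)\zeta'(s)$. For $y>0$ and $\lambda=e^y$, define
$$
\hat\zeta(\sigma)=\sum_{f(s_1,\dots,s_k)=\sigma}\lambda^{-c(s_1,\dots,s_k)}\prod_{i=1}^k\zeta_i(s_i),
$$
$$
Z_v(\zeta_1,\dots,\zeta_r)=\sum_{s_1,\dots,s_r}\lambda^{-c(s_1,\dots,s_r)}\prod_{i=1}^r\zeta_i(s_i),\qquad Z_e(\zeta,\zeta')=\sum_{s,s'}\lambda^{-e(s,s')}\zeta(s)\zeta'(s').
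$$
By (3),
$$
Z_v(\zeta_1,\dots,\zeta_k,\zeta)=Z_e(\hat\zeta,\zeta). \tag{4}
$$
A *factorized 1-RSB solution* is a survey $q$ for which $\zeta_1=\dots=\zeta_k=q$ gives $\hat\zeta=zq$, for some constant $z$. We always require that $q$ have positive entries and, in the last two models, that $q(1)=q(-1)$. Write $z_e=Z_e(q,q)$ and $z_v=Z_v(q,\dots,q)=zz_e$.

The *word* of a vertex is the list $(s_1,\dots,s_r)$ of warnings it receives. On its $i$th half-edge it sends $\sigma_i=f((s_j)_{j\ne i})$, and this half-edge has *type* $(\sigma_i,s_i)$. Put
$$
\nu(s_1,\dots,s_r)=\frac{\lambda^{-c(s_1,\dots,s_r)}}{z_v}\prod_iq(s_i),\qquad \pi(\sigma,s)=\frac{\lambda^{-e(\sigma,s)}}{z_e}\,q(\sigma)q(s).
$$
Under $\nu$ each type has law $\pi$. Moreover the ratio
$$
\frac{\nu(s_1,\dots,s_r)}{\pi(\sigma_r,s_r)}=\frac{\lambda^{-c(s_1,\dots,s_k)}}{z\,q(\sigma_r)}\prod_{i=1}^kq(s_i) \tag{5}
$$
does not depend on $s_r$. The potential, energy density and complexity are
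$$
\Phi=\ln z_v-\frac r2\ln z_e,\qquad \epsilon=\mathbb E_\nu c-\frac r2\,\mathbb E_\pi e,\qquad \Sigma=\Phi+y\epsilon. \tag{6}
$$

Stability of the second kind is measured by the spectral radius $\kappa$ of the following matrix, indexed by ordered pairs of distinct warnings:
$$
M_{(s,s'),(\sigma,\sigma')}=\frac kz\sum_{\mathbf s\in A^{k-1}}q^{\otimes(k-1)}(\mathbf s)\,\lambda^{-c(s,\mathbf s)}\,\mathbf 1\{f(s,\mathbf s)=\sigma,\ f(s',\mathbf s)=\sigma'\}. \tag{7}
$$

## 4. Complexity and large deviations

Let $\mathcal P$ be the set of laws of random surveys with mean $q$, and let $Q_0\in\mathcal P$ be the one supported on hard surveys. With $\chi(x)=x\ln x$, define the symmetric multilinear forms
$$
V(Q_1,\dots,Q_r)=\int\chi(Z_v/z_v)\,dQ_1\cdots dQ_r,\qquad B(Q_1,Q_2)=\int\chi(Z_e/z_e)\,dQ_1\,dQ_2,
$$
and the functional
$$
\mathcal I(Q)=V(Q,\dots,Q)-\frac r2B(Q,Q). \tag{8}
$$
By (6), $\mathcal I(Q_0)=-\Sigma$. Let $\mathcal I^*$ be the supremum of $\mathcal I$ on $\mathcal P$. For the spin glass, restrict the supremum to laws invariant under the flip $s\mapsto-s$.

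**Theorem 1.** *Consider any of the three models, with $r\ge3$, $y>0$ and a factorized solution $q$.*

*(a) We have $\limsup N^{-1}\ln\mathbb P(E\le N\epsilon)\le\Sigma$. The inequality is strict if $\mathcal I^*>\mathcal I(Q_0)$.*

*(b) If $\kappa<1$, then $\liminf N^{-1}\ln\mathbb P\big(E\le N(\epsilon+\delta)\big)\ge-\mathcal I^*$ for every $\delta>0$.*

### 4.1 The upper bound

Fix $Q\in\mathcal P$ (flip invariant for the spin glass) and $y'\ge y$. Put $\gamma=y/y'$ and $\theta=1-e^{-y'}$. Let $Z_v',Z_e'$ denote $Z_v,Z_e$ at parameter $y'$, evaluated on independent samples from $Q$. We show that
$$
\limsup\frac1N\ln\mathbb E\,e^{-yE}\le\Psi(y'):=\ln\mathbb E(Z_v')^\gamma-\frac r2\ln\mathbb E(Z_e')^\gamma. \tag{9}
$$
It suffices to do so for the unconditioned pairing.

Place $m$ edges and $n$ *marks* uniformly on distinct half-edges, leaving $R=rN-2m-n$ free. Each mark draws a survey from $Q$ and then a warning $s$ from that survey. A mark at $v$ adds $e(x_v,s)$ to $H$. Let
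$$
Y(m,n)=\mathbb E\big[(\mathbb E_s\,e^{-y'E})^\gamma\big],
$$
where the inner mean is over the warnings only. Write $\langle\cdot\rangle$ for the inner mean reweighted by $e^{-y'E}$.

For a free half-edge $i$, let $\sigma_i$ be the spin of its vertex if all ground states agree on it, and 0 otherwise. A new mark at $i$ with survey $\zeta$ multiplies the inner mean by $1-\theta\langle e([\sigma_i],\zeta)\rangle$. A new edge $ij$ multiplies it by at most $1-\theta\langle e(\sigma_i,\sigma_j)\rangle$. Choosing $i$ and $j$ independently, rather than distinct, makes an error $O(1/R)$. For the spin glass, multiply $\sigma_i$ and $\sigma_j$ by independent uniform signs. This produces the coupling $J_{ij}$ and, by flip invariance, does not change the law of the mark factor.

Expand $(1-\theta X)^\gamma=1-\sum_{l\ge1}c_lX^l$, where $c_l\ge0$. Given $l$ independent samples from $\langle\cdot\rangle$, let $\beta_1$ be the law of $(\sigma_i^1,\dots,\sigma_i^l)$ for random $i$, and let $\beta_2=\mathbb E\,\zeta^{\otimes l}$. The $l$th powers contribute $e^{\otimes l}(\beta_1,\beta_1)$ for an edge, $e^{\otimes l}(\beta_1,\beta_2)$ for a mark, and $e^{\otimes l}(\beta_2,\beta_2)$ in $w:=\mathbb E(Z_e')^\gamma$. The kernel $e^{\otimes l}$ is diagonal and nonnegative, so $e^{\otimes l}(\beta_1-\beta_2,\beta_1-\beta_2)\ge0$. Therefore
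$$
Y(m+1,n)-2Y(m,n+1)+wY(m,n)\le O(1/R)\,Y(m,n).
$$
Apply $2u-w\le u^2/w$ to $u=Y(m,n+1)/Y(m,n)\in[e^{-y},1]$. This gives
$$
\tfrac12\ln Y(m,n)+\tfrac12\ln Y(m+1,n)\le\ln Y(m,n+1)-\tfrac12\ln w+O(1/R). \tag{10}
$$

Start with no edges and $R=\lceil N^{2/3}\rceil$. There $\ln Y=N\ln\mathbb E(Z_v')^\gamma+O(N^{2/3})$. Remove the marks one at a time, each time adding an edge with probability $1/2$. Then $R$ performs a simple random walk. Stop if it leaves $[N^{2/3}/2,\,2N^{2/3}]$; this has probability $o(1)$, and $\ln Y=O(N)$ throughout. Otherwise the walk ends with no marks and with only $O(N^{2/3})$ edges missing. Summing (10) along the walk proves (9).

Since $Z_v$ and $Z_e$ are multilinear and $Q$ has mean $q$, we have $\Psi(y)=\Phi$. Differentiation gives
$$
\Psi'(y)=-\epsilon-\frac{\mathcal I(Q)+\Phi}{y}=-\frac{\mathcal I(Q)-\mathcal I(Q_0)}{y}.
$$
So if $\mathcal I(Q)>\mathcal I(Q_0)$, a value of $y'$ slightly above $y$ has $\Psi(y')<\Phi$. Markov's inequality now gives both claims of (a). ∎

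### 4.2 The lower bound

We treat the first two models, and describe the changes for the spin glass at the end.

**The planted ensemble.** Give the $N$ vertices independent words with law $\nu$. Then attach independent objects of three kinds.

- An *edge* draws $(\sigma,s)$ from $\pi$ and requests two half-edges, of types $(\sigma,s)$ and $(s,\sigma)$.
- A *star* draws a word from $\nu$ and requests $r$ half-edges, of types $(s_i,\sigma_i)$. It plays the role of an extra vertex.
- A *pin* draws a type from $\pi$ and requests one half-edge of that type.

The requests are served by a uniformly random injection into the half-edges that respects types. The *data* consist of the ordered list of half-edges served and the types of the pins. With $m$ edges, $a$ stars and $n$ pins, let $D_N(m,a,n)$ be the relative entropy of the data with respect to a uniform list and independent pin types of law $\pi$. Put
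$$
m_N=\lfloor(rN-N^{0.9})/2\rfloor,\qquad D_N=D_N(m_N,0,0).
$$

We only use $m=m_N-O(N^{0.8})$, $a=O(N^{0.8})$ and bounded $n$, and the estimates below are uniform in this range. The number of free half-edges is then $R\sim N^{0.9}$. Let $N_\tau$ and $R_\tau$ count all half-edges and free half-edges of type $\tau$. Except with probability $e^{-N^{0.1}}$, all counts of words and requests are within $N^{0.6}$ of their means. In that case the requests can be served, and
$$
N_\tau/(rN)=\pi(\tau)+o(1),\qquad R_\tau/R=\pi(\tau)+o(1). \tag{11}
$$
If they cannot be served, take a uniform list. All entropies below are $O(N\ln N)$ and the likelihood ratios in Step 4 are polynomially bounded, so the exceptional event contributes $o(1)$ and will be ignored.

**Step 1: a changed warning has a finite effect.** Explore a neighbourhood of fixed radius around a random vertex or a random free half-edge. With probability $1-o(1)$ it is a tree containing no star, no pin and no other free half-edge. The law of its words tends to $\prod_{\text{vertices}}\nu/\prod_{\text{edges}}\pi$.

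In this tree, change the warning entering one half-edge, and recompute the warnings directed away from it. Those directed towards it are unaffected. Call the set of changes an *avalanche*.

Along a path of length $\ell$, apply (5) to the exit half-edge of each vertex. The factors $q(\sigma_r)$ telescope, and what remains are the weights in (7). As there are $k^\ell$ paths, the expected number of changes at distance $\ell$ is $O(\|M^\ell\|)$. Since $\kappa<1$, avalanches in the limiting tree are almost surely finite.

**Step 2: with $a=n=0$, we have $E\le N\epsilon+o(N)$ in probability.** On an edge $uv$, let $\sigma_u$ and $\sigma_v$ be the warnings sent by $u$ and $v$. The law of large numbers gives
$$
W:=\sum_vc(\text{word of }v)-\sum_{uv}e(\sigma_u,\sigma_v)=N\epsilon+o(N).
$$
Suppose that each $x_v$ attains the minimum defining the cost of its word. Then
$$
H(x)=W+\sum_{uv}e\big([x_u]-[\sigma_u],\,[x_v]-[\sigma_v]\big)+O(R). \tag{12}
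$$
A term of this sum can be positive only if $x_u-\sigma_u$ and $x_v-\sigma_v$ are nonzero and have the same sign.

Let $h_u$ be the field of the whole word of $u$, so that $\sigma_u$ is the element of $A$ nearest to $h_u+\sigma_v$. If $x_u>\sigma_u$, then $h_u\ge0$ and $\sigma_u\ge h_u+\sigma_v$. If also $x_v>\sigma_v$, adding the two inequalities gives $h_u=h_v=0$ and $\sigma_u=\sigma_v$. The other sign is handled in the same way.

Call $v$ *soft* if $h_v=0$. Both spins are then allowed at $v$, and it sends back on each half-edge the warning it receives there. The sum in (12) is nonpositive under the following 2-SAT constraints: on an edge with warning $\sigma$ between two soft vertices, we forbid $x_u=x_v\ne\sigma$.

Setting $x_u=\omega$ forces the opposite spin $\bar\omega$ at a soft neighbour $v$ exactly when their warning differs from $\omega$. In that case, move the warning from $u$ to $v$ one step towards $\omega$. Every other warning sent by $v$ then moves one step towards $\bar\omega$, unless it already equals $\bar\omega$. Those that move are on exactly the edges along which $v$ can force its soft neighbours in turn. By induction, the consequences of setting $x_u=\omega$ lie within $r$ avalanches.

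By Step 1, for all but $o(N)$ soft vertices these consequences form a finite tree and contain no contradiction. Go through these vertices in turn, giving each unassigned one a spin together with all its consequences. A consequence cannot contradict an earlier assignment, because by contraposition the vertex would already have been assigned. All constraints touching an assigned vertex are now satisfied, and (12) proves the claim.

**Step 3: conditional laws are described by surveys.** Let $P_i$ be the law of the type of a free half-edge $i$ given the data. We claim that, for a uniformly random $i$,
$$
\frac{P_i(\sigma,s)}{\pi(\sigma,s)}-\frac{P_i(\sigma,s')}{\pi(\sigma,s')}\longrightarrow0\quad\text{in }L^1. \tag{13}
$$
The joint probability of compatible words and data is
$$
\prod_{\text{vertices}}\nu\ \prod_{\text{edges}}\pi\ \prod_{\text{stars}}\nu\ \prod_{\text{pins}}\pi\ \prod_\tau\frac{R_\tau!}{N_\tau!}.
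$$
Change the warning entering $i$ from $s$ to $s'$. Suppose that the neighbourhood of radius $\ell$ is as in Step 1 and that the avalanche stops inside it. The new words are then compatible with the same data. This map is injective, since changing $s'$ back to $s$ undoes it.

By (11), the probability changes by the same factor as $\prod_{\text{vertices}}\nu/\prod_{\text{edges}}\pi$, up to $1+o(1)$. On the tree, this product is $\pi(\text{type of }i)$ times one ratio (5) per vertex, taken at the half-edge pointing towards $i$. These ratios do not change. The factor is therefore $(1+o(1))\,\pi(\sigma,s')/\pi(\sigma,s)$.

It follows that the positive part of (13) has mean at most $o(1)$ plus a constant times the probability that the map is undefined. By Step 1, this probability vanishes as $N\to\infty$ and then $\ell\to\infty$. Exchanging $s$ and $s'$ proves (13).

Define the bounded nonnegative vectors $\zeta_i(\sigma)=q(\sigma)P_i(\sigma,0)/\pi(\sigma,0)$. By (13) and (11), with errors small in $L^1$,
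$$
\frac{P_i(\sigma,s)}{\pi(\sigma,s)}=\frac{\zeta_i(\sigma)}{q(\sigma)}+o(1),\qquad \frac1R\sum_i\zeta_i=q+o(1). \tag{14}
$$

**Step 4: exchanging $r$ edges for two stars.** We first recall the pinning argument (see [14]). Take $n$ uniform in $\{0,\dots,n_0-1\}$. By (11), the pins are within $o(1)$ in total variation of independent uniform free half-edges whose types are revealed.

For a sequence of such half-edges, let $H_n$ be the entropy of the $(n+1)$st type given the unpinned data, all the positions and the first $n$ types. The sequence $H_n$ is bounded and nonincreasing. The mean relative entropy of the next $2r$ types with respect to the product of their conditional marginals is $\sum_{j<2r}(H_n-H_{n+j})$, whose average over $n$ is $O(1/n_0)$. By Pinsker's inequality, the types of $2r$ random free half-edges are conditionally independent up to a mean error $O(n_0^{-1/2})+o(1)$. In the rest of this step, "small" means vanishing as $N\to\infty$ and then $n_0\to\infty$.

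Now add either $r$ edges or two stars. By the chain rule, $D_N(m,a,n)$ increases by $\mathbb E\chi(L)$. Here $L$ is the density of the new positions given the old data, relative to uniform free positions, and it is evaluated at uniform free positions.

Given the words, (11) shows that this density is $1+o(1)$ times the probability of requesting the types found at those positions, divided by the product of their $\pi$-probabilities. Average over the words, using conditional independence and (14). Up to a small error, $L$ is a product with one factor $Z_e(\zeta_i,\zeta_j)/z_e$ for each edge, or one factor $Z_v(\zeta_{i_1},\dots,\zeta_{i_r})/z_v$ for each star. Given the data, these factors are asymptotically independent with mean $1+o(1)$. Hence, on average over $n$,
$$
D_N(m,a+2,n)-D_N(m+r,a,n)=2\,\mathbb E\,\mathcal I(\tilde Q)+\text{small},
$$
where $\tilde Q$ is the empirical law of the $\zeta_i$.

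These vectors need not have total mass $|\zeta|=1$. However, for a law with mean $q$, the value of (8) is unchanged if we replace $\zeta$ by $\zeta/|\zeta|$ and reweight the law by $|\zeta|$. Indeed the difference is
$$
r\,\mathbb E\Big[\Big(\frac{Z_v(\zeta,q,\dots,q)}{z_v}-\frac{Z_e(\zeta,q)}{z_e}\Big)\ln|\zeta|\Big],
$$
which vanishes by (4). By compactness, an error $o(1)$ in the mean costs $o(1)$. Thus $\mathbb E\,\mathcal I(\tilde Q)\le\mathcal I^*+o(1)$.

Repeat the exchange $a/2$ times. The pins change the relative entropy by only $O(n_0\ln N)$. For even $a\in[N^{0.8},2N^{0.8}]$ we obtain
$$
D_N(m_N-ra/2,\,a,\,0)\le D_N+a\,(\mathcal I^*+o(1)). \tag{15}
$$

**Step 5: stars become vertices.** We claim that the left side of (15) is $D_{N+a}+o(a)$. Regard the stars as the last $a$ vertices of a partial pairing $G_1$, which then has $m_{N+a}+O(N^{0.7})$ edges. Let $G_2$ be the planted pairing defining $D_{N+a}$, built from the same $N+a$ words.

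In $G_2$, the expected number of half-edges of the last $a$ vertices that are free or paired among themselves is $O(aN^{-0.1})=O(N^{0.7})$. Condition on these, on the words, and on the number of edges of each type. The rest of $G_2$ is again a uniform type-respecting injection of requests into the half-edges of the first $N$ vertices. After reordering, its requests agree with those of $G_1$, apart from $O(N^{0.7})$ in expectation. A restriction of a uniform injection is uniform. So $G_1$ and $G_2$ can be coupled to differ in $O(N^{0.7})$ edges in expectation, and their entropies differ by $O(N^{0.7}\ln N)$.

The order and orientation of the edges carry no information. Each of the two relative entropies is therefore the logarithm of the number of admissible pairings, minus the entropy. These logarithms also differ by $O(N^{0.7}\ln N)$. Indeed, one more edge changes them by $O(\ln N)$, and a uniform pairing attaches the last $a$ vertices entirely to the first $N$ with probability at least $(1-O(N^{-0.1}))^{ra}$. This proves the claim, and iterating (15) gives
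$$
D_N\le N(\mathcal I^*+o(1)).
$$

**Step 6: return to the uniform ensemble.** Let $\mathcal A$ be the set of pairings with $m_N$ edges, with $E\le N(\epsilon+\delta/2)$, and with at most $N^{0.9}$ loops and repeated edges. In the planted ensemble the expected number of loops and repeated edges is $O(1)$. So by Step 2, $\mathcal A$ has planted probability $1-o(1)$. By the data processing inequality, its uniform probability is at least $\exp[-(1+o(1))(D_N+\ln2)]$.

Complete each pairing in $\mathcal A$ arbitrarily, and remove each loop or repeated edge by switching it with a distant edge. This alters $O(N^{0.9})$ edges and gives a simple regular graph with $E\le N(\epsilon+\delta)$. The map is at most $\exp O(N^{0.9}\ln N)$ to one, and the total numbers of partial and complete pairings agree up to a factor of the same order. This proves (b) for the first two models.

For the spin glass, give every edge and every leg of a star a uniform sign, included in the data. Multiply by this sign the second request of the edge, or the request of the leg. The counts (11) are unchanged because $\pi$ is flip invariant. On trees the signs can be removed by flipping spins and warnings, so Steps 1–3 hold as before. In Step 4, averaging over the new signs replaces $\tilde Q$ by its flip-invariant symmetrization. In Steps 5 and 6 the edges keep their signs. ∎

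## 5. Validity of the 1-RSB prediction on cubic graphs

### 5.1 The variational problem

Let $\mathcal N$ be the space of finite signed measures $\eta$ on surveys with $\int\zeta\,d\eta=0$. Such measures annihilate affine functions. We have $Z_e=1-(1-\lambda^{-1})e(\zeta,\zeta')$, and expanding the logarithm gives, for $\eta\in\mathcal N$,
$$
B(\eta,\eta)=\frac1{z_e}\sum_{l\ge2}\frac{(1-\lambda^{-1})^l}{l(l-1)}\iint e(\zeta,\zeta')^l\,d\eta\,d\eta.
$$
Each integral is a positive combination of the squares of the moments of $\eta$ of order $l$. Hence $B$ is an inner product on $\mathcal N$. Write $\|\cdot\|$ for its norm.

Define the multilinear cavity map $F$ by
$$
\int\varphi\,dF(Q_1,\dots,Q_k)=\int\frac{|\hat\zeta|}{z}\,\varphi\Big(\frac{\hat\zeta}{|\hat\zeta|}\Big)\,dQ_1\cdots dQ_k.
$$
It maps $\mathcal P^k$ into $\mathcal P$, and its value lies in $\mathcal N$ whenever one argument does. Write $F(Q)=F(Q,\dots,Q)$, and note that $F(Q_0)=Q_0$. By (4) and the identity $\chi(xx')=x\chi(x')+x'\chi(x)$,
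$$
V(\eta,Q_1,\dots,Q_k)=B\big(\eta,F(Q_1,\dots,Q_k)\big)\qquad(\eta\in\mathcal N), \tag{16}
$$
because the remaining term is linear in the first survey. In particular, the operator $T\eta=kF(\eta,Q_0,\dots,Q_0)$ is symmetric on $\mathcal N$.

**Lemma 2.** *For every $\eta\in\mathcal N$, $\|T\eta\|\le\kappa\|\eta\|$.*

*Proof.* Any symmetric operator $S$ satisfies $\|S^\ell\eta\|^2\le\|S^{\ell-1}\eta\|\,\|S^{\ell+1}\eta\|$, and therefore
$$
\|S\eta\|\le\|\eta\|\,\liminf_{\ell\to\infty}\|S^\ell\eta\|^{1/\ell}. \tag{17}
$$
The norm $\|\cdot\|$ is at most a constant times the total variation. The total variation of a measure in $\mathcal N$ is at most twice that of its part outside the hard surveys, since that part determines the rest.

Now $T^\ell$ passes a survey through $\ell$ vertices whose other inputs are hard. If the output is not hard, then for each input warning $s$ there is an $s'$ leading to a different output warning. By (7), the total weight of these cases is $O(\|M^\ell\|)$. Thus $\|T^\ell\eta\|=O(\|M^\ell\|)$, and (17) applies. ∎

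**Lemma 3.** *Let $Q$ maximize $\mathcal I$ on $\mathcal P$, and put $\mu=Q-Q_0$. For $0\le j<k$, let $b_j$ be the value of $V$ on two copies of $\mu$, $j$ copies of $Q$ and $k-1-j$ copies of $Q_0$. Then*
$$
\sum_jb_j=\|\mu\|^2,\qquad \mathcal I(Q)-\mathcal I(Q_0)=\sum_j\Big(\frac{k-1}2-j\Big)b_j. \tag{18}
$$

*Proof.* A maximizer exists by weak compactness. By (16), the derivative of $\mathcal I$ at $Q$ in a direction $\eta\in\mathcal N$ is $rB(\eta,F(Q)-Q)$. The direction $\eta=F(Q)-Q$ is admissible, so $\|F(Q)-Q\|^2\le0$. Hence $F(Q)=Q$. Telescoping and (16) give
$$
\sum_jb_j=B\big(\mu,F(Q)-F(Q_0)\big)=\|\mu\|^2.
$$

Let $V_j$ be the value of $V$ on $j$ copies of $Q$ and $r-j$ copies of $Q_0$. Its second differences in $j$ are the $b_j$, and $V_1-V_0=B(\mu,Q_0)$. So
$$
V_r-V_0=rB(\mu,Q_0)+\sum_j(k-j)b_j.
$$
Also $B(Q,Q)-B(Q_0,Q_0)=2B(\mu,Q_0)+\|\mu\|^2$. Subtracting $r/2$ times this identity from the previous one gives (18). ∎

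**Theorem 4.** *If $r=3$ and $\kappa\le1$, then $\mathcal I^*=\mathcal I(Q_0)=-\Sigma$.*

*Proof.* For $k=2$ we have $b_0+b_1=\|\mu\|^2$ and $2b_0=B(\mu,T\mu)$. By Lemmas 3 and 2, a maximizer on $\mathcal P$ satisfies
$$
\mathcal I(Q)-\mathcal I(Q_0)=\frac{b_0-b_1}2=\frac{B(\mu,T\mu)-\|\mu\|^2}2\le\frac{\kappa-1}2\,\|\mu\|^2\le0.
$$
Since $Q_0$ is flip invariant, this also covers the spin glass. ∎

Degree three is special because $\mathcal I$ is then a cubic polynomial. Along the line joining two critical points of a cubic, the curvature at one of them decides which is higher. Local stability therefore implies global optimality.

For the converse, put $\zeta_\omega=([0]+\sqrt\lambda\,[\omega])/(1+\sqrt\lambda)$ for $\omega\in A\setminus\{0\}$, and
$$
\eta_*=\sum_{\omega\ne0}\Big((1+\sqrt\lambda)\,\delta_{\zeta_\omega}-\delta_{[0]}-\sqrt\lambda\,\delta_{[\omega]}\Big)\in\mathcal N.
$$
For small $u>0$ the law $Q_0+u\eta_*$ belongs to $\mathcal P$, and it is flip invariant in the last two models. We check below that $T\eta_*=\kappa\eta_*$ in the cases of interest. It suffices to check this outside the hard surveys. Then (16) gives
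$$
\mathcal I(Q_0+u\eta_*)=\mathcal I(Q_0)+\frac r2(\kappa-1)\|\eta_*\|^2u^2+O(u^3), \tag{19}
$$
so the inequality in Theorem 1(a) is strict when $\kappa>1$.

### 5.2 Spin glass and cut models

Let $r=3$. For $0<t<1$, substitution shows that
$$
q(\pm1)=\frac1{2+t},\qquad q(0)=\frac t{2+t},\qquad \lambda=\frac2{t(1+t)}
$$
is a factorized solution, with $z=z_e=(1+2t)/(2+t)$. This is the solution of [3]. Equation (6) becomes
$$
\epsilon(t)=\frac{3t(1+t)}{2(1+2t)^2(2+t)},\qquad \Sigma(t)=\frac12\ln\frac{1+2t}{2+t}+\epsilon(t)\ln\frac2{t(1+t)}. \tag{20}
$$
The derivative of $\epsilon$ has the sign of $2-3t^2-2t^3$, so $\epsilon$ increases on $(0,2/3]$. The negative branch runs from $\epsilon=0$, where $\Sigma=-\frac12\ln2$ as in [1], to $\epsilon\approx0.114$.

**Theorem 5.** *Consider the cut model or the spin glass on a random cubic graph, and let $0<t\le2/3$. If $\epsilon(t)\le(3-\sqrt3)/12$, then*
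$$
\lim_{N\to\infty}\frac1N\ln\mathbb P\big(E\le N\epsilon(t)\big)=\Sigma(t).
$$
*If $\epsilon(t)>(3-\sqrt3)/12$, the upper limit is strictly less than $\Sigma(t)$.*

The threshold $(3-\sqrt3)/12\approx0.1057$ corresponds to a cut of $(15+\sqrt3)N/12$ edges, and to a spin glass energy of $-(1+\sqrt3/6)N$.

*Proof.* The matrix $M$ is nonnegative and commutes with the flip, so its spectral radius can be computed on the three classes $(0,\omega)$, $(\omega,0)$, $(\omega,-\omega)$. There it reads
$$
\frac2{1+2t}\begin{pmatrix}t&1&0\\ \lambda^{-1}&t&0\\ \lambda^{-1}&1&t\end{pmatrix},\qquad\text{so that}\qquad\kappa=\frac{2t+2\lambda^{-1/2}}{1+2t}.
$$
Thus $\kappa\le1$ exactly when $\lambda\ge4$, that is, when $t\le t_c=(\sqrt3-1)/2$. By (20), $\epsilon(t_c)=(3-\sqrt3)/12$.

Let $t\le t_c$. The upper bound is Theorem 1(a). For the lower bound, apply Theorems 1(b) and 4 at $t'<t$, with $\delta=\epsilon(t)-\epsilon(t')$, and let $t'\uparrow t$.

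Let $t>t_c$. Combining $\zeta_\omega$ with $[0]$ gives $\hat\zeta=\zeta_{-\omega}$. Combining it with $[-\omega]$ gives $\hat\zeta=\lambda^{-1/2}\zeta_\omega$, and combining it with $[\omega]$ gives a hard survey. Hence $T\eta_*=\kappa\eta_*$, and (19) applies. ∎

### 5.3 Hard-core model

In any degree, write $p=q(0)$. The factorized solution has
$$
\lambda=\frac{(1-p)(1-p^k)}{p^{k+1}},\qquad z=\frac{1-p^k}p,\qquad z_v=2-p-p^k,
$$
and its density is
$$
\rho=-\epsilon=\frac{(1-p)\big(1+\frac{k-1}2p^k\big)}{2-p-p^k}. \tag{21}
$$
A change of input reaches the output only when all the other inputs are 0. So
$$
M=\frac{kp^{k-1}}z\begin{pmatrix}0&\lambda\\1&0\end{pmatrix},\qquad \kappa=\frac{kp^{k-1}\sqrt\lambda}z=\frac k{\sqrt{1+p^{-1}+\dots+p^{-(k-1)}}}. \tag{22}
$$
With these inputs $\zeta_1$ is sent to $\hat\zeta=\sqrt\lambda\,\zeta_1$. Hence $T\eta_*=\kappa\eta_*$ in every degree.

**Theorem 6.** *Let $G$ be a random cubic graph and let $\Sigma(\rho)$ be given by (1). For $19/42\le\rho<1/2$,*
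$$
\lim_{N\to\infty}\frac1N\ln\mathbb P\big(\alpha(G)\ge\rho N\big)=\Sigma(\rho).
$$
*For $9/20\le\rho<19/42$, the upper limit is strictly less than $\Sigma(\rho)$.*

*Proof.* For $k=2$, (21) reads $\rho=(2+p^2)/(4+2p)$. This decreases from $1/2$ to $9/20$ as $p$ increases from 0 to $2/5$, and $\lambda>1$ throughout. Equation (6) reduces to (1). By (22), $\kappa^2=4p/(1+p)$. So $\kappa\le1$ exactly when $p\le1/3$, that is, when $\rho\ge19/42$.

If $p\le1/3$, the upper bound is Theorem 1(a). The lower bound follows from Theorems 1(b) and 4 at $p'<p$, letting $p'\uparrow p$. If $p>1/3$, use (19) and Theorem 1(a). ∎

At the threshold, $\lambda=16$ and $\Sigma=\frac{46}{21}\ln2-\frac12\ln21\approx-0.0039$. The failure thus begins strictly inside the negative branch.

## 6. Conclusion

On random cubic graphs, the relation that [1] proposed at $y=\infty$ holds for all $y\ge\ln16$ in the hard-core model, and for all $y\ge\ln4$ in the cut and spin glass models, in the normalization (2). It fails on the remainder of the negative branch. We have not determined the true rate there.

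In any degree, and when $\kappa<1$, Theorem 1 reduces the question to whether $Q_0$ maximizes $\mathcal I$. The appendix settles this for the hard-core model on an explicit interval. For $r\ge4$ a gap remains between that interval and the instability threshold. It is natural to ask whether the two conditions $\kappa\le1$ and $\Sigma\le0$ together always suffice.

## Appendix: The hard-core model in higher degree

We use two facts from [7, Lemma 3.2], where the variable is $1-p$. On the range $\kappa\le1$, the density (21) is strictly decreasing in $p$. For $3\le r\le19$, the complexity is negative at the point $\kappa=1$.

**Theorem 7.** *Let $G$ be a random $r$-regular graph, $r=k+1\ge3$. Let $p\in(0,1)$ be such that $\lambda>1$, and let $\rho$, $\Sigma$, $\kappa$ be given by (21), (6), (22).*

*(a) If $\kappa^2\le p^{(k-1)/2}$, then $N^{-1}\ln\mathbb P(\alpha(G)\ge\rho N)\to\Sigma$.*

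*(b) If $\kappa>1$, the upper limit is strictly less than $\Sigma$. For $3\le r\le19$ this applies to a nonempty part of the negative branch.*

With $p=e^{-x}$, the condition in (a) reads $\sinh(kx/2)\ge k^2\sinh(x/2)$. It is preserved when $p$ decreases, so it describes an interval $\rho_r\le\rho<1/2$. As $r\to\infty$ we have $\rho_r=(2+o(1))(\ln r)/r$, which agrees to leading order with the typical independence ratio [6].

*Proof.* Part (b) follows from (19), Theorem 1(a) and the second fact above. For (a) it suffices to prove that $\mathcal I^*=\mathcal I(Q_0)$. The limit then follows as in Theorem 6, using the first fact. Let $Q$, $\mu$ and $b_j$ be as in Lemma 3, and assume $\mu\neq0$.

Write $\xi=\zeta(0)$. Fix $k-1$ of the input surveys, and let $u$ be the product of their values of $\xi$. The remaining input is transformed by
$$
\hat\zeta=K\zeta,\qquad K=\begin{pmatrix}1-u&1\\ \lambda u&0\end{pmatrix}.
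$$
Let $T_u$ be the operator on $\mathcal N$ obtained by fixing these inputs in $F$. By (16) it is symmetric, and
$$
b_j=\mathbb E\,B(\mu,T_u\mu),\qquad B(\mu,T_u\mu)=\frac1{z_v}\iint\chi\big(1+(\lambda-1)u\,\xi\xi'\big)\,d\mu\,d\mu.
$$
In the mean, $j$ of the fixed inputs have law $Q$ and the others have law $Q_0$.

*The $b_j$ are nonnegative.* The measure $\mu=Q-Q_0$ gives a nonpositive integral to every convex function. For $\gamma\ge0$, the function $\partial_\xi^2\chi(1+\gamma\xi\xi')=\gamma^2\xi'^2/(1+\gamma\xi\xi')$ is convex in $\xi'$. So the inner integral above is concave in $\xi$, and the double integral is nonnegative.

*An upper bound on $b_j$.* We have $T_0=0$. For $u>0$, the eigenvalues $a_\pm$ of $K$ satisfy $|a_-|\le a_+$ and $a_+|a_-|=\lambda u$. Decompose $\zeta=c_+v_++c_-v_-$ along the eigenvectors, with $v_+$ positive. The coefficient $c_+$ is bounded away from zero on surveys, because the leading left eigenvector is positive. By the definition of $F$,
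$$
B(\mu,T_u^\ell\mu)=z^{-\ell}\int\psi(K^\ell\zeta)\,d\mu(\zeta),\qquad \psi(v)=|v|\,B(\mu,\delta_{v/|v|}).
$$
The function $\psi$ is homogeneous of degree one, and smooth on the closed positive quadrant minus the origin. Taylor's formula at $v_+$ shows that $\psi(K^\ell\zeta)$ is a linear function of $\zeta$ plus $O\big(a_+^\ell(a_-/a_+)^{2\ell}\big)$. The measure $\mu$ annihilates the linear part. Since $\|T_u^\ell\mu\|^2=B(\mu,T_u^{2\ell}\mu)$, inequality (17) gives
$$
\|T_u\mu\|\le\frac{a_-^2}{z\,a_+}\|\mu\|\le\frac{\sqrt{\lambda u}}z\|\mu\|.
$$
The mean of $\sqrt\xi$ is at most $\sqrt p$ under $Q$, and equals $p$ under $Q_0$. With (22), we obtain
$$
0\le\beta_j:=\frac{b_j}{\|\mu\|^2}\le\frac\kappa k\,p^{-j/2}.
$$

*Conclusion.* By (18), the $\beta_j$ form a probability vector on $k$ points. Its entropy is at most $\ln k$, so
$$
-\ln k\le\sum_j\beta_j\ln\beta_j\le\ln\frac\kappa k+\frac12\Big(\ln\frac1p\Big)\sum_jj\beta_j.
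$$
If $\kappa^2\le p^{(k-1)/2}$, it follows that $\sum_jj\beta_j\ge(k-1)/2$. Then (18) gives $\mathcal I(Q)\le\mathcal I(Q_0)$. ∎
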